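\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\theoremstyle{definition}
\newtheorem{Ex}{Example}
\newtheorem{Rq}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{Geometric ergodicity for all ergodic sample-continuous max-stable Markov chains on compact domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

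\begin{document}
\maketitle

\begin{abstract}
Ergodic Markov chains can mix arbitrarily slowly, and so can ergodic max-stable processes. We show that the two structures together exclude slow mixing. We consider an arbitrary stationary simple max-stable Markov chain whose states are continuous functions on a compact metric space, and prove that it is geometrically ergodic as soon as it is ergodic. No recursion, density or drift condition is assumed. The support of the process determines its relaxation time up to a factor of two. Without ergodicity, the chain converges in total variation to an almost periodic regime from almost every initial state. We also prove that dependence decays exponentially in every stationary simple max-stable Markov field of finite range on $\ZZ^d$ that has no period, and in every such field on $\RR^d$ that is sample-continuous and mixing.
\end{abstract}

\section{Introduction}

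Max-stable processes are the limits of rescaled pointwise maxima of independent copies of a random field, and can be viewed as the upper envelope of a Poisson collection of storms \citep{dH84,S90}. When they evolve in time, the Markov property is a natural modelling assumption, and inference then depends on how quickly the chain forgets its initial state. \citet{EKR16} built max-stable Markov models in which the current field is damped, moved rigidly, and combined with an independent innovation. For such models on the sphere, \citet{KR19} established geometric ergodicity by deriving a drift condition and an overlap condition from the recursion. For real-valued chains much more is known: \citet{DEM14} showed that a stationary simple max-stable Markov chain is a first-order max-autoregression, possibly reversed in time. That description already fails with two components. Conditional independence has also been studied for max-stable vectors with a positive continuous density \citep{PS16} and for max-linear networks \citep{AKLT22}. Outside the Markovian setting, ergodicity and mixing of max-stable processes are well understood \citep{KS10,DEM12,DK17}. There, ergodicity does not imply mixing, and mixing can be arbitrarily slow.

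In this paper we show that geometric ergodicity does not depend on any particular recursion. Our main result (Theorem~\ref{Th_main}) states that \emph{every ergodic, stationary, sample-continuous simple max-stable Markov chain on a compact spatial domain is geometrically ergodic}. It gives elementary criteria for ergodicity, and upper and lower bounds on the rate, both of which are attained. For finitely many sites, geometric ergodicity can fail only if one component is periodic (Corollary~\ref{Cor_finite}). We use the same type of weighted norm as \citet{KR19}. Unlike theirs, our weight is not explicit and the kernel may be modified on a null set, since a stationary chain determines its kernel only almost everywhere. We also describe the non-ergodic chains (Theorem~\ref{Th_structure}), and prove exponential decay of dependence for stationary Markov fields of finite range, assuming the absence of a period on $\ZZ^d$ and mixing on $\RR^d$ (Theorem~\ref{Th_fields}).

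All of this rests on a screening property (Theorem~\ref{Th_screening}): in a Markov model, a storm that is hidden at present cannot be visible both in the past and in the future. The idea of rescaling a conditional independence identity comes from \citet{DEM14}, who condition on one site, and from \citet{PS16}, who condition on finitely many sites and compare an exponential with a polynomial. We must condition on a continuum of sites, where there is neither a density nor a polynomial, and we use instead a compactness bound on the number of visible storms. Screening then allows any storm to be compared with any possible trajectory. A single trajectory that falls forces all storms to decay exponentially.

Section~\ref{Sec_class} introduces the chains and gives examples. Section~\ref{Sec_main} proves the results on chains, Section~\ref{Sec_fields} treats random fields, and Section~\ref{Sec_conclusion} concludes. We write $\vee$ and $\bigvee$ for pointwise suprema and $\|f\|_S=\sup_S|f|$. Inequalities between functions hold at every point, ``a.s.'' means almost surely, and $\|\eta-\eta'\|_{TV}=\sup_A|\eta(A)-\eta'(A)|$.

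\section{The class of space-time max-stable Markov chains and its storms}
\label{Sec_class}

We first recall some facts on max-stable processes. Let $T$ be a locally compact separable metric space, and let $\cF$ be the Polish space of continuous functions from $T$ to $[0,\infty)$, with locally uniform convergence. A sample-continuous max-stable process on $T$ is \emph{simple} if its margins are standard Fr\'echet. It can then be represented as
\[
X=\bigvee_{f\in\Phi}f,
\]
where $\Phi$ is a Poisson process on $\cF\setminus\{0\}$, whose points we call \emph{storms} \citep{GHV90,DEM12}. The intensity $\mu$ of $\Phi$ is determined by the law of $X$, and so inherits its invariances. For $c>0$, Borel $A$, $y\in T$ and compact $S\subset T$,
\[
\mu(cA)=\mu(A)/c,\qquad \mu(f(y)>1)=1,\qquad \theta(S):=\mu(\|f\|_S>1)<\infty .
\]
By monotone convergence, every point has a compact neighbourhood $B$ with $\mu(\min_Bf>1)\ge1/2$. Covering $S$ by a finite number $k_S$ of these gives
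\begin{equation}\label{Eq_low}
\PP\big(\min\nolimits_SX\le\delta\big)\le k_S\,e^{-1/(2\delta)},\qquad\delta>0 .
\end{equation}
Thus $X$ is a.s.\ positive everywhere and $\EE[1/\min_SX]<\infty$.

Given a non-empty compact set $S$, we write $f\prec h$ if $f<h$ on $S$. Following \citet{DEM13}, we call a storm \emph{extremal} if $f\not\prec X$. The set $\Phi^+$ of extremal storms is a.s.\ finite, and its maximum $X^+\in\cF$ agrees with $X$ on $S$.

Let $\Sigma$ be the support of $\mu$ in $\cF$, and let $\cM$ be the support of the law of $X$. We think of their elements as the possible storms and the possible trajectories.

\begin{Lem}\label{Lem_support}
\begin{enumerate}
\item[(i)] Let $\cA\subset\cF$ be a Borel cone. The support of the law of $X^{\cA}=\bigvee_{f\in\Phi\cap\cA}f$ is the closure of the set of finite maxima of elements of the support of $\mu(\cdot\cap\cA)$, the empty maximum being $0$. In particular, $\cM$ is a closed cone that contains $\Sigma$ and is stable under $\vee$.
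\item[(ii)] Let $S,S'$ be compact and $c>0$. If for each $y\in S$ some $f\in\Sigma$ satisfies $\|f\|_{S'}<cf(y)$, then some $g\in\cM$ satisfies $g>1$ on $S$ and $\|g\|_{S'}<c$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) The process $X^{\cA}$ is a.s.\ a locally uniform limit of such finite maxima. Conversely, let $g=f^1\vee\dots\vee f^k$ be one of them and let $S$ be compact. Discard the $f^j$ that vanish on $S$, and take $0<\eps<\min_j\|f^j\|_S/2$. The sets $B_j=\{f\in\cA:\|f-f^j\|_S<\eps\}$ have positive measure and lie in $B=\{f\in\cA:\|f\|_S>\eps\}$, which has finite measure. With positive probability, every $B_j$ contains a storm and $B\setminus\bigcup_jB_j$ contains none. In that case $\|X^{\cA}-g\|_S\le\eps$.

(ii) Rescale each $f$ so that $f(y)>1$ and $\|f\|_{S'}<c$. Finitely many of the open sets $\{f>1\}$ cover $S$. Take the maximum of the corresponding functions.
\end{proof}

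We now take $T=\ZZ\times K$, where $K$ is a compact metric space. We write $f_t=f(t,\cdot)$, $\|f_t\|=\max_Kf_t$ and $\theta=\theta(\{0\}\times K)$, and we let $\cC_K$ be the space of continuous functions from $K$ to $(0,\infty)$.

\begin{Def}\label{Def_chain}
A \emph{max-stable Markov chain on $K$} is a sample-continuous simple max-stable process $X$ on $\ZZ\times K$ such that $(X_t)_{t\in\ZZ}$ is a stationary Markov chain in $\cC_K$. We denote by $\pi$ the law of $X_0$ and by $\cP$ a version of the transition kernel.
\end{Def}

Multivariate time series correspond to finite $K$. Chains of order $p$ are covered by replacing $K$ with $K\times\{1,\dots,p\}$.

\begin{Ex}\label{Ex_sphere}
The chains of \citet{KR19} are the stationary solutions of
\[
X(t,x)=aX(t-1,Rx)\vee(1-a)\xi_t(x),
\]
where $K$ is the unit sphere, $R$ is a rotation, $a\in(0,1)$, and the $\xi_t$ are independent copies of a continuous simple max-stable field built from von Mises--Fisher densities.
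\end{Ex}

\begin{Ex}\label{Ex_two}
Let $(F_s)_{s\in\ZZ}$ be independent standard Fr\'echet variables, and let $(F'_s)$ be either the same sequence or an independent copy. For $a\in(0,1)$ and $K=\{1,2\}$, put
\[
X(t,1)=(1-a)\bigvee_{s\le t}a^{t-s}F_s,\qquad X(t,2)=(1-a)\bigvee_{s>t}a^{s-t-1}F'_s .
\]
The variables with $s\le0$ and those with $s>0$ remain independent given $X_0$. Together with $X_0$, the former determine the past and the latter determine the future. Hence $X$ is Markov.
\end{Ex}

\begin{Ex}\label{Ex_smith}
Let $\xi$ be the model of \citet{S90} on $\RR\times\RR^2$, whose storms are multiples of translates of the standard Gaussian density. Put $K=[0,1]\times[0,1]^2$ and $X(t,(s,x))=\xi(t+s,x)$. After adding a fixed quadratic, the logarithms of all storms are affine. By homogeneity of $\mu$, a.s.\ no storm touches the maximum of the others on $K$ without exceeding it there. Each storm that is extremal on $K$ therefore equals $\xi$ on an open set, and can be read off from $X_0$. Given these storms, the others form a Poisson process \citep[Lemma~3.2]{DEM12}. For each of them, the set $\{f>\xi^+\}\cap(\RR\times[0,1]^2)$ is convex and misses $K$, so it lies entirely before $K$ or entirely after it. The past and the future thus depend on disjoint parts of this Poisson process, and $X$ is Markov.
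\end{Ex}

\section{Markov property and geometric ergodicity}
\label{Sec_main}

We begin with the screening property, which holds for a general index space $T$. We denote by $X_S$ the restriction of $X$ to $S$.

\begin{Th}[Screening]\label{Th_screening}
Let $X$ be a sample-continuous simple max-stable process on $T$, let $S\subset T$ be non-empty and compact, and let $y,z\in T$. If $X(y)$ and $X(z)$ are conditionally independent given $X_S$, then, for all $f\in\Sigma$ and $g\in\cM$,
\[
f\le g\ \text{on } S\quad\Longrightarrow\quad f(y)\le g(y)\ \text{ or }\ f(z)\le g(z).
\]
\end{Th}

\begin{proof}
For $h$ continuous and positive on $S$, let $V(h)=\mu(f\not\prec h)$. Then $V(ch)=V(h)/c$ and $V(h)\le\theta(S)/\min_Sh$. Let $N$ be the number of extremal storms, and put $G_m=\EE[m^N\mid X_S]$ for integers $m\ge1$.

\medskip\noindent\textbf{Step 1.} \textit{We show that, a.s., all $G_m$ are finite and}
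\begin{equation}\label{Eq_subexp}
\lim_{m\to\infty}m^{-1}\log G_m=0 .
\end{equation}
Fix $\delta,\eps>0$ and put $\eta=\eps/(1+\theta(S)/\delta)$. Finite measures on $\cF$ are tight, so there is a compact set $H\subset\cF$ such that $B=\{\|f\|_S>\delta\}\setminus H$ has $\mu(B)\le\eta$. The functions $\delta\vee f^1\vee\dots\vee f^k$, with $k\ge0$ and $f^i\in H$, are uniformly bounded and equicontinuous on $S$, and at least $\delta$. By the Arzel\`a--Ascoli theorem, there are continuous functions $h_1,\dots,h_J\ge\delta$ on $S$ such that each of them lies between $h_j$ and $(1+\eta)h_j$ for some $j$. The sets
\[
A_j=B\cup\{f:1\le\|f/h_j\|_S\le1+\eta\}
\]
satisfy $\mu(A_j)\le\eta+\eta V(h_j)\le\eps$, by homogeneity.

Suppose that $\min_SX>\delta$. Let $g$ be the maximum of $\delta$ and the storms in $\Phi^+\cap H$, and choose $j$ with $h_j\le g\le(1+\eta)h_j$ on $S$. A storm in $\Phi^+\cap H$ is at most $(1+\eta)h_j$ on $S$, and at some point of $S$ it equals $X\ge g\ge h_j$. A storm in $\Phi^+\setminus H$ belongs to $B$. Hence $\Phi^+\subset A_j$. Since the number of storms in $A_j$ is Poisson,
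\[
\EE\big[G_m\I_{\{\min_SX>\delta\}}\big]\le\sum_{j=1}^Je^{(m-1)\mu(A_j)}\le Je^{\eps m}.
\]
It follows that $\sum_me^{-2\eps m}G_m<\infty$ a.s.\ on $\{\min_SX>\delta\}$. As $G_m\ge1$, letting $\eps$ and $\delta$ tend to $0$ along a sequence proves \eqref{Eq_subexp}.

\medskip\noindent\textbf{Step 2.} \textit{We show that, a.s.,}
\begin{equation}\label{Eq_null}
\mu\{f:\ f\prec X,\ f(y)>X(y),\ f(z)>X(z)\}=0 .
\end{equation}
Under $\PP_m$, let $\Phi$ have intensity $m\mu$. The law of $X$ under $\PP_m$ is that of $mX$ under $\PP$, so the conditional independence also holds under $\PP_m$. For $u,v\in(0,\infty]$, put
\[
I_{u,v}(g)=\I_{\{g(y)\le u,\,g(z)\le v\}},\qquad
\Lambda_{u,v}(h)=\mu\{f\prec h:\ f(y)>u\text{ or }f(z)>v\}.
\]
Write $g=f^1\vee\dots\vee f^n$, and let $E_n$ be the set of tuples such that $g>0$ on $S$ and $f^i\not\prec g$ for all $i$. Distinct storms $f^1,\dots,f^n$ make up $\Phi^+$ exactly when the tuple is in $E_n$ and every other storm satisfies $f\prec g$. The multivariate Mecke equation \citep[Theorem~4.4]{LP17} therefore gives, for measurable $F\ge0$,
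\begin{align*}
\EE_m[F(X_S)I_{u,v}(X)]
&=\sum_{n\ge1}\frac{m^n}{n!}\int_{E_n}F(g_S)I_{u,v}(g)\,e^{-mV(g)-m\Lambda_{u,v}(g)}\,\mathrm{d}\mu^{\otimes n}\\
&=\EE\big[F(X_S)\,m^NI_{u,v}(X^+)\,e^{-(m-1)V(X)-m\Lambda_{u,v}(X)}\big].
\end{align*}
The second equality is the same equation applied under $\PP$. Taking $u=v=\infty$ shows that the laws of $X_S$ under $\PP_m$ and $\PP$ are equivalent, with density $G_me^{-(m-1)V(X)}$. With $G_m^{u,v}=\EE[m^NI_{u,v}(X^+)\mid X_S]$, we obtain
\[
\PP_m\big(X(y)\le u,\ X(z)\le v\mid X_S\big)=e^{-m\Lambda_{u,v}(X)}\,G_m^{u,v}/G_m .
\]
For finite $u,v$, conditional independence now reads
\[
G_m^{u,v}\,G_m\,e^{m\Delta_{u,v}}=G_m^{u,\infty}\,G_m^{\infty,v},\qquad
\Delta_{u,v}=\mu\{f\prec X:\ f(y)>u,\ f(z)>v\}.
\]
The right-hand side is at most $G_m^2$, and $G_m^{u,v}\ge G_1^{u,v}$. Thus $G_1^{u,v}e^{m\Delta_{u,v}}\le G_m$ for all $m$, a.s. On the event $\{X(y)\le u,X(z)\le v\}$ we have $G_1^{u,v}>0$ a.s., so \eqref{Eq_subexp} forces $\Delta_{u,v}=0$ there. Letting rational $u$ and $v$ decrease to $X(y)$ and $X(z)$ gives \eqref{Eq_null}.

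\medskip\noindent\textbf{Step 3.} The pairs $(f,g)$ with $f\prec g$, $f(y)>g(y)$ and $f(z)>g(z)$ form an open set. By \eqref{Eq_null}, it is null for the product of $\mu$ and the law of $X$, so it does not meet $\Sigma\times\cM$. Let $e\in\cM$ be positive. If a pair $(f,g)\in\Sigma\times\cM$ violated the theorem, then $(f,(1+\eps)g\vee\eps e)$ would belong to this open set for small $\eps$, a contradiction.
\end{proof}

For the rest of this section, $X$ is a max-stable Markov chain on $K$. The sets $\Sigma$ and $\cM$ are invariant under time shifts. Theorem~\ref{Th_screening} shows that, for $f\in\Sigma$, $g\in\cM$ and $s<t<u$,
\begin{equation}\label{Eq_screen}
f_t\le g_t\quad\Longrightarrow\quad f_s\le g_s\ \text{ or }\ f_u\le g_u .
\end{equation}
Let $\cD=\{f\in\cF:\|f_t\|\to0\text{ as }|t|\to\infty\}$, and write
\[
X=Y\vee Z,\qquad Y=\bigvee_{f\in\Phi\setminus\cD}f,\qquad Z=\bigvee_{f\in\Phi\cap\cD}f .
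\]
The processes $Y$ and $Z$ are independent and stationary. This is the conservative/dissipative decomposition, in the form given by \citet{DK17} for real-valued processes. Let $\cN$ be the support of the law of $Y$. By Lemma~\ref{Lem_support}, it is a cone contained in $\cM$. We also set
\[
\chi(n)=\mu\{f\in\cD:\ \|f_0\|>1,\ \|f_n\|>1\}.
\]
This function is even, and it tends to $0$ by dominated convergence. For a general max-stable process $Y$ can be complicated. The next result shows that the Markov property makes it rigid.

\begin{Th}[Structure]\label{Th_structure}
Let $X$ be a max-stable Markov chain on a compact metric space $K$.
\begin{enumerate}
\item[(i)] If $f\in\cN$, $g\in\cM$ and $f_t\le g_t$ for one $t$, then $f\le g$.
\item[(ii)] The process $Y$ is a.s.\ bounded and almost periodic, meaning that its time shifts form a totally bounded set for $\|\cdot\|_T$. Moreover, $Y=\Pi(X_0)$ a.s.\ for a measurable map $\Pi:\cC_K\to\cF$.
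\item[(iii)] Either $Y=0$ a.s., or there is $x\in K$ such that $Z(\cdot,x)=0$ a.s.
\item[(iv)] Let $\cQ_n(h,\cdot)$ be the law of $\Pi(h)_n\vee Z_0$. Then $\|\cP^n(h,\cdot)-\cQ_n(h,\cdot)\|_{TV}\to0$ for $\pi$-almost every $h$. With $k=k_{\{0\}\times K}$, for all $n\ge1$ and $\delta>0$,
\begin{equation}\label{Eq_coupling}
\int\|\cP^n(h,\cdot)-\cQ_n(h,\cdot)\|_{TV}\,\pi(\mathrm{d}h)\le3k\,e^{-1/(2\delta)}+2\chi(n)/\delta .
\end{equation}
\end{enumerate}
\end{Th}

\begin{proof}
(i) Let $\nu$ be the product of $\mu$ and the law of $X$. It is invariant under simultaneous shifts of the pair $(f,g)$. Put $r_t=\|f_t/g_t\|$ and $I_c=\{t:r_t>c\}$ for $c>0$. Then
\[
\nu(r_0>c)\le\theta\,\EE[1/\min X_0]/c<\infty,
\]
and \eqref{Eq_screen}, applied to $cg$, shows that $I_c$ is an interval $\nu$-almost everywhere.

Let $0<c\le c'$, and let $A_s$ be the set where $I_c$ is unbounded above and $I_{c'}$ has least element $s$. The sets $A_s$ are disjoint and have equal measure. For $s\le0$ they lie in $\{r_0>c\}$, so they are null. The same argument applies with ``greatest'' in place of ``least'', and, using $s\ge0$, with ``below'' in place of ``above''. Almost everywhere, therefore, if $I_c$ is infinite then $I_{c'}$ is either empty or $\ZZ$. Letting $c,c'$ range over the rationals, we see that $r_t$ either tends to $0$ as $|t|\to\infty$ or is constant.

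If $f\notin\cD$, there are times $|t_j|\to\infty$ with $\inf_j\|f_{t_j}\|>0$. By stationarity and Fatou's lemma applied to $\|X_{t_j}\|^{1/2}$, we have $\liminf_j\|X_{t_j}\|<\infty$ a.s. So $r_t$ is constant for almost every pair with $f\notin\cD$. Taking the supremum over the storms of $Y$, we find that $\|Y_t/X'_t\|$ is a.s.\ constant in $t$, where $X'$ is an independent copy of $X$. The open set $\{(f,g):f_t<g_t,\ f\not\le g\}$ thus misses $\cN\times\cM$. The perturbation in Step~3 of the previous proof gives (i).

\smallskip
(ii) Choose $\kappa$ so that $\{\|X_0\|\le\kappa^{1/2}\}$ and $\{\min X_0\ge\kappa^{-1/2}\}$ both have probability greater than $1/2$. For any $s,t$, there is then $e\in\cM$ with $e_s\ge1$ and $e_t\le\kappa$. Applying (i) with $g=f'\vee\delta e$ gives, for $f,f'\in\cN$ and $\delta\ge0$,
\begin{equation}\label{Eq_rigid}
f_s\le f'_s\vee\delta\ \text{ for one } s\quad\Longrightarrow\quad f\le f'\vee\kappa\delta .
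\end{equation}
With $f'=0$ we get $\|f\|_T\le\kappa\|f_0\|$. If $\|f_0-f'_0\|\le\eps^2\le1$, then $f_0\le(1+\eps)f'_0\vee2\eps$, and likewise with $f$ and $f'$ exchanged. By \eqref{Eq_rigid},
\[
\|f-f'\|_T\le\kappa\eps(\|f_0\|+2).
\]
Every $\|\cdot\|_T$-ball centred at $f\in\cN$ thus contains a neighbourhood of $f$ in $\cN$, and has positive probability under the law of $Y$. The balls of a given radius centred at the shifts of $f$ have equal probability, so only boundedly many of them can be disjoint. Hence $f$ is almost periodic.

Next, the events $\{\|Z_s\|\le\delta\}$ have a common probability $p>0$, and their covariance at lag $n$ is $p^2(e^{\chi(n)/\delta}-1)\to0$. Their frequency converges to $p$ in $L^2$, so $\inf_s\|Z_s\|=0$ a.s. Let $\cN_0$ be a countable dense subset of $\cN$. We claim that, a.s.,
\[
Y=\bigvee\{f\in\cN_0:\ f_0<X_0\},
\]
which yields the map $\Pi$. For the inequality $\le$, approximate $(1-\eps)Y$ by elements of $\cN_0$. Conversely, if $f\in\cN$ and $f_0<X_0$, then (i) gives $f_s\le Y_s\vee\|Z_s\|$ for all $s$. By \eqref{Eq_rigid}, $f\le Y\vee\kappa\inf_s\|Z_s\|=Y$.

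\smallskip
(iii) If there is no such site, then for each $x$ some $f\in\Sigma\cap\cD$ has $f_0(x)>0$. By compactness, some $g\in\cM\cap\cD$ has $g_0\ge1$. By (i), $Y\le\|Y_0\|g$. So all storms belong to $\cD$, and $Y=0$.

\smallskip
(iv) Let $\Phi_1$ be the set of storms in $\cD$ with $\|f_0\|>\delta$, and let $\tilde X_0=Y_0\vee\bigvee_{f\in\Phi_1}f_0$. Build $Z'$ from $Z$ by replacing $\Phi_1$ with an independent copy $\Phi_1'$. Then $Z'$ has the law of $Z$ and is independent of $(Y,\tilde X_0)$.

We have $\tilde X_0=X_0$ if $\min X_0>\delta$. We have $X_n=Y_n\vee Z'_n$ if $\min X_n>\delta$ and no storm of $\Phi_1\cup\Phi_1'$ satisfies $\|f_n\|>\delta$. With $q=\PP(\min X_0\le\delta)$, the pairs $(X_0,X_n)$ and $(\tilde X_0,Y_n\vee Z'_n)$ thus differ with probability at most $2q+2\chi(n)/\delta$.

Let $Z''$ be a copy of $Z$ independent of everything else. The second pair has the law of $(\tilde X_0,Y_n\vee Z''_0)$, which differs from $(X_0,Y_n\vee Z''_0)$ with probability at most $q$. This last pair has law $\pi(\mathrm{d}h)\cQ_n(h,\mathrm{d}h')$. The left-hand side of \eqref{Eq_coupling} is the total variation distance between this law and that of $(X_0,X_n)$, so \eqref{Eq_coupling} follows from \eqref{Eq_low}. Letting $n\to\infty$ and then $\delta\to0$ shows that the integral tends to $0$.

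Finally, $\cQ_n(X_0,\cdot)$ is the conditional law of $X_n$ given $Y$. Since $Y$ is a function of $X_0$, the Markov property gives $\cQ_{n+1}(h,\cdot)=\cQ_n\cP(h,\cdot)$ for almost every $h$. The integrand is therefore non-increasing in $n$, and tends to $0$ almost everywhere.
\end{proof}

We now turn to rates. For $L:\cC_K\to[0,\infty)$ and $\varphi:\cC_K\to\RR$, let $\|\varphi\|_L=\sup_h|\varphi(h)|/(1+L(h))$. The absolute regularity coefficient of the chain is
\[
\beta(n)=\int\|\cP^n(h,\cdot)-\pi\|_{TV}\,\pi(\mathrm{d}h).
\]
To measure how fast the whole field is able to fall, forwards or backwards in time, we put
\[
c_n=\operatorname*{ess\,inf}\frac{\max X_n}{\min X_0}=\inf\{\|g_n\|:\ g\in\cM,\ g_0\ge1\},\qquad n\in\ZZ,
\]
and
\[
\tau_\pm=\inf\Big\{\frac{n}{\log(1/c_{\pm n})}:\ n\ge1,\ c_{\pm n}<1\Big\}.
\]
These quantities depend only on $\cM$. We use the conventions $1/0=\infty$, $1/\infty=0$ and $\inf\emptyset=\infty$. We can now state our main result.

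\begin{Th}[Geometric ergodicity]\label{Th_main}
For a max-stable Markov chain $X$ on a compact metric space $K$, as in Definition~\ref{Def_chain}, the following are equivalent.
\begin{enumerate}
\item[(a)] The stationary sequence $(X_t)_{t\in\ZZ}$ is ergodic.
\item[(b)] For every $x\in K$, $\PP(\sup_tX(t,x)=\infty)>0$.
\item[(c)] For some $n\ge1$, $\PP(\max X_n<\min X_0)>0$.
\item[(d)] The chain is geometrically ergodic: there are a version of $\cP$, a $\pi$-integrable function $L:\cC_K\to[0,\infty)$, and constants $C>0$ and $\rho\in(0,1)$, such that
\[
\|\cP^n\varphi-\pi(\varphi)\|_L\le C\rho^n\|\varphi-\pi(\varphi)\|_L
\]
for all $n\ge1$ and all measurable $\varphi$ with $\|\varphi\|_L<\infty$.
\end{enumerate}
When they hold, $\tau_+$ and $\tau_-$ are finite, and
\begin{equation}\label{Eq_rate}
e^{-1/\max\{\tau_+,\tau_-\}}\le\liminf_{n\to\infty}\beta(n)^{1/n}\le\limsup_{n\to\infty}\beta(n)^{1/n}\le e^{-1/(\tau_++\tau_-)} .
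\end{equation}
\end{Th}

\begin{proof}
Condition (d) gives $\beta(n)\to0$, and hence (a). Condition (a) implies (b) by the ergodic theorem. It also implies (c): the event $\{\min X_0>1\}$ has positive probability by Lemma~\ref{Lem_support}, and a.s.\ $\|X_n\|<1$ for some $n\ge1$.

Under (b), parts (ii) and (iii) of Theorem~\ref{Th_structure} give $Y=0$. Under (c), some $g\in\cM$ has $g_0\ge1$ and $\|g_n\|<1$. Then $\|Y_n\|\le\|g_n\|\,\|Y_0\|$ by Theorem~\ref{Th_structure}(i), and stationarity again gives $Y=0$. It remains to prove (d) and \eqref{Eq_rate} when $Y=0$, that is, when $\mu$ is carried by $\cD$.

\medskip\noindent\textbf{Step 1.} \textit{Finiteness of $\tau_\pm$ and the lower bound.}
Let $n\in\ZZ$ and $0<c<\min\{1,c_n\}$. By Lemma~\ref{Lem_support}(ii), there is $x\in K$ such that $\|f_n\|\ge cf_0(x)$ for all $f\in\Sigma$. Then $\chi(n)\ge\mu(f_0(x)>1/c)=c$. Hence
\[
\chi(n)\ge\min\{1,c_{\pm n}\}\ge e^{-n/\tau_\pm},\qquad n\ge1 .
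\]
Since $\chi(n)\to0$, both $\tau_+$ and $\tau_-$ are finite. The lower bound in \eqref{Eq_rate} follows from
\begin{equation}\label{Eq_betalow}
\beta(n)\ge\PP(\|X_0\|\le1,\|X_n\|\le1)-\PP(\|X_0\|\le1)^2=e^{-2\theta}(e^{\chi(n)}-1)\ge e^{-2\theta}\chi(n).
\end{equation}

\medskip\noindent\textbf{Step 2.} \textit{All storms lie under one exponential envelope.}
Fix finite $\sigma_\pm>\tau_\pm$, and choose $n\ge1$ with $c_n<e^{-n/\sigma_+}$. The finite maxima of elements of $\Sigma\cap\cD$ are dense in $\cM$. So there is $g\in\cM\cap\cD$ with $g_0\ge1$ and $\|g_n\|\le e^{-n/\sigma_+}$. Choose $t_0\ge1$ such that $\|g_{-t}\|<1$ for all $t\ge t_0$.

Let $f\in\Sigma\setminus\{0\}$ be such that $\|f_t\|$ is maximal at $t=0$. For $t\ge t_0$, compare $f$ with the trajectory $(\|f_t\|\,g_{s-t})_{s\in\ZZ}\in\cM$. It dominates $f$ at time $t$. It does not do so at time $0$, because $\|f_t\|\,\|g_{-t}\|<\|f_0\|$. By \eqref{Eq_screen}, it dominates $f$ at time $t+n$, so that
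\[
\|f_{t+n}\|\le e^{-n/\sigma_+}\|f_t\|,\qquad t\ge t_0 .
\]
We iterate this inequality, and argue in the same way backwards in time. This gives a constant $A$, independent of $f$, such that
\begin{equation}\label{Eq_envelope}
\|f_t\|\le w(t)\|f_0\|,\qquad
w(t)=\begin{cases}Ae^{-t/\sigma_+}&\text{if }t\ge0,\\ Ae^{t/\sigma_-}&\text{if }t\le0.\end{cases}
\end{equation}

\medskip\noindent\textbf{Step 3.} \textit{The upper bound.}
Let $n\ge1$ now be arbitrary. Split the set defining $\chi(n)$ according to the first time $s$ at which $\|f_s\|$ is maximal. By \eqref{Eq_envelope} and homogeneity,
\[
\chi(n)\le\sum_{s\in\ZZ}\mu\big(\min\{w(-s),w(n-s)\}\,\|f_s\|>1\big)=\theta\sum_{s\in\ZZ}\min\{w(-s),w(n-s)\}.
\]
For $0\le s\le n$, we have $\max\{s/\sigma_-,(n-s)/\sigma_+\}\ge n/(\sigma_++\sigma_-)$. The terms with $s<0$ add up to $O(e^{-n/\sigma_+})$, and those with $s>n$ to $O(e^{-n/\sigma_-})$. Therefore
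\[
\chi(n)=O\big(n\,e^{-n/(\sigma_++\sigma_-)}\big).
\]
Since $Y=0$, we have $\cQ_n(h,\cdot)=\pi$. Taking $\delta=n^{-2}$ in \eqref{Eq_coupling} gives
\begin{equation}\label{Eq_betaup}
\beta(n)\le3k\,e^{-n^2/2}+2n^2\chi(n).
\end{equation}
Letting $\sigma_\pm$ decrease to $\tau_\pm$ completes the proof of \eqref{Eq_rate}.

\medskip\noindent\textbf{Step 4.} \textit{The weighted norm.}
By Step~3, $\sum_n\rho_0^{-n}\beta(n)<\infty$ for some $\rho_0<1$. Hence $\|\cP^n(h,\cdot)-\pi\|_{TV}=O(\rho_0^n)$ for each $h$ in a set $H_0$ with $\pi(H_0)=1$. Put $H_{j+1}=\{h\in H_j:\cP(h,H_j)=1\}$. The set $H=\bigcap_jH_j$ is absorbing and has full measure. On $H$ the chain converges to $\pi$ from every state, so it is $\pi$-irreducible and aperiodic.

For an irreducible aperiodic chain on a countably generated space, geometric convergence in total variation from $\pi$-almost every state has the following consequence \citep[Theorem~1, (i)$\Rightarrow$(xi)]{GLR24}, which goes back to \citet{RR97}. There are a $\pi$-integrable $L:H\to[0,\infty]$ and constants $C$ and $\rho<1$ such that
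\[
|\cP^n\varphi(h)-\pi(\varphi)|\le C\rho^n(1+L(h))\qquad\text{whenever }|\varphi|\le1+L .
\]
Shrink $H$ as above to an absorbing set of full measure on which $L$ is finite. Outside it, set $L=0$ and $\cP(h,\cdot)=\pi$. This proves (d).
\end{proof}

With finitely many sites, the criterion involves only finitely many bivariate margins.

\begin{Cor}\label{Cor_finite}
Let $K$ be finite. A max-stable Markov chain on $K$ fails to be geometrically ergodic if and only if $X(n,x)=X(0,x)$ a.s.\ for some $x\in K$ and some $1\le n\le|K|$.
\end{Cor}

\begin{proof}
Such an identity contradicts (b). Conversely, if the chain is not geometrically ergodic, then $Y$ is not a.s.\ zero. By Theorem~\ref{Th_structure}(iii), the set $K_0=\{x:Z(0,x)=0\text{ a.s.}\}$ is non-empty. For $x,x'\in K_0$, let $a(x,x')$ be the essential infimum of $X(1,x)/X(0,x')$. It is at most $1$, since the two variables have the same law. We claim that, a.s.,
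\[
X(1,x)=\max_{x'\in K_0}a(x,x')X(0,x'),\qquad x\in K_0 .
\]
Only $\le$ needs proof. Fix a realisation, $x\in K_0$ and $\eps>0$. For each $x'\in K_0$, some element of $\cM$ equals $X(0,x')$ at $(0,x')$ and is at most $(a(x,x')+\eps)X(0,x')$ at $(1,x)$. Let $g$ be the maximum of these elements and of a large multiple of $Z$. Since $Z_0>0$ a.s.\ outside $K_0$, we have $g_0\ge Y_0$. Theorem~\ref{Th_structure}(i) gives $X(1,x)=Y(1,x)\le g(1,x)$. As $Z(1,x)=0$, the claim follows on letting $\eps\to0$.

If the product of the coefficients along every cycle of length at most $|K|$ were less than $1$, iteration would give $X(n,x)\to0$, contradicting stationarity. So some cycle of length $n\le|K|$ has product $1$. For $x$ on this cycle, $X(n,x)\ge X(0,x)$ a.s., and equality holds because the laws agree.
\end{proof}

Theorem~\ref{Th_main} has consequences both for inference and for modelling. For every ergodic max-stable Markov chain on a compact domain, the central limit theorem holds for $\sum_t\varphi(X_t)$ whenever $\pi(|\varphi|^{2+\eps})<\infty$ for some $\eps>0$ \citep[Theorem~18.5.3]{IL71}. On the other hand, a max-stable time series whose extremal coefficients approach $2$ more slowly than exponentially cannot be the value at one site of such a chain, however large the compact domain. This applies to the Brown--Resnick processes \citep{KSH09} with variogram $|t|^\alpha$, $0<\alpha<1$.

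The next two remarks show that the results of this section are sharp in several respects.

\begin{Rq}
In Example~\ref{Ex_sphere}, $\|X_n\|\ge a^n\|X_0\|$, and equality has positive probability given $X_0$. Hence $c_n=c_0a^n$ for $n\ge1$. Large innovations give $c_{-1}=0$. Thus $\tau_+=1/\log(1/a)$ and $\tau_-=0$, and \eqref{Eq_rate} gives $\beta(n)^{1/n}\to a$.

In both versions of Example~\ref{Ex_two}, $a^n\le c_{\pm n}\le a^{n-1}$, where the upper bound comes from making $F_0$ and $F'_1$ equal and the other variables negligible. So $\tau_\pm=1/\log(1/a)$. For independent sequences $\chi(n)=2a^n$, whereas for equal sequences $\chi(n)\ge(1-a)a^{n/2}$. By \eqref{Eq_rate}, \eqref{Eq_betalow} and \eqref{Eq_betaup}, $\beta(n)^{1/n}$ tends to $a$ in the first case and to $\sqrt a$ in the second. Both bounds in \eqref{Eq_rate} are therefore attained.
\end{Rq}

\begin{Rq}
Compactness cannot be dropped. If $K=\ZZ$ and $X(t,x)=F_{x-t}$, then $X$ is an ergodic Markov chain with $\beta(n)=1$ for all $n$.

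Without ergodicity, the convergence in Theorem~\ref{Th_structure}(iv) need not be geometric. Let $K=\{2,3,\dots,\infty\}$ be the one-point compactification, and put
\[
X(t,\infty)=F,\qquad X(t,j)=(1-j^{-2})F\vee j^{-2}\xi^j_t .
\]
Here $F$ is standard Fr\'echet, $\xi^j$ is a simple max-autoregression with coefficient $a_j=1-1/j$, and all are independent. This is a max-stable Markov chain on $K$, continuity at $\infty$ following from the Borel--Cantelli lemma. For almost every $h$, for $u=2h(\infty)$ and all large $j$, the event $\{h':h'(j)\le u\}$ has probability $\exp(-j^{-2}(1-a_j^n)/u)$ under $\cP^n(h,\cdot)$, and $\exp(-j^{-2}/u)$ under $\cQ_n(h,\cdot)$. For $j=n$, the difference is of order $n^{-2}$.
\end{Rq}

\section{Markovian fields and exponential mixing}
\label{Sec_fields}

In this section, $T=\ZZ^d$ or $T=\RR^d$, with the maximum norm $|\cdot|$, and $B_r=\{y\in T:|y|\le r\}$. We say that $X$ is \emph{Markov of finite range} if there is an integer $\ell\ge0$ with the following property. For every integer $R\ge1$, the restrictions of $X$ to $\{|y|<R\}$ and to $\{|y|>R+\ell\}$ are conditionally independent given its restriction to the shell
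\[
S_R=\{y\in T:\ R\le|y|\le R+\ell\}.
\]
The convexity argument of Example~\ref{Ex_smith} shows that Smith's model on $\RR^d$ has this property. Gaussian Markov fields can have polynomially decaying correlations, as the free field does in dimension $d\ge3$. The next result shows that max-stable Markov fields have no such critical regime.

\begin{Th}\label{Th_fields}
Let $X$ be a stationary, sample-continuous simple max-stable field that is Markov of finite range. Assume one of the following:
\begin{enumerate}
\item[(A)] $T=\ZZ^d$, and there is no $y\ne0$ such that $X(y)=X(0)$ a.s.;
\item[(B)] $T=\RR^d$, and $X$ is mixing.
\end{enumerate}
Then there are constants $C,c>0$ such that, for all $z\in T$,
\begin{equation}\label{Eq_fields}
2-\theta(\{0,z\})\le\mu\big(\|f\|_{B_1}>1,\ \|f\|_{z+B_1}>1\big)\le Ce^{-c|z|}.
\end{equation}
\end{Th}

\begin{proof}
The first inequality holds because $2-\theta(\{0,z\})=\mu(f(0)>1,f(z)>1)$.

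\medskip\noindent\textbf{Step 1.} \textit{There is an integer $R\ge1$ such that}
\begin{equation}\label{Eq_H}
\text{for all }|y|,|y'|\ge R,\ \text{ some }f\in\Sigma\text{ satisfies }\max\{f(y),f(y')\}<f(0)/2 .
\end{equation}
Assume (B). If no such $f$ exists for a pair $y,y'$, then
\[
1/2=\mu(f(0)>2)\le\mu(f(0)>1,f(y)>1)+\mu(f(0)>1,f(y')>1).
\]
Mixing gives $\theta(\{0,y\})\to2$, so this is impossible when $|y|$ and $|y'|$ are large.

Assume (A). It suffices to find $f\in\Sigma$ that is positive at $0$ and vanishes at infinity. For $y\in S_1$, the variables $X(y)$ and $X(0)$ have the same law and are not a.s.\ equal, so $\PP(X(y)>X(0))>0$. Rescaling and taking a finite maximum, we obtain $b>1$ and $g\in\cM$ with $g(0)=1$ and $g>b$ on $S_1$.

Some $f\in\Sigma$ satisfies $\|f\|_{S_1}<bf(0)$. Otherwise, translation invariance and iteration would give $\|f\|_{B_{j(\ell+1)}}\ge b^jf(0)$ for all $f\in\Sigma$. Then $b^j\le\theta(B_{j(\ell+1)})\le(2j(\ell+1)+1)^d$ for all $j$, which is false. Rescale this $f$ so that $f(0)>1$ and $f<b$ on $S_1$.

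Let $\nu$ again be the product of $\mu$ and the law of $X$. We have shown that the open set $\{(f,g):f(0)>g(0),\ f<g\text{ on }S_1\}$ meets $\Sigma\times\cM$, so it has positive $\nu$-measure. Let $O_y$ be the set of pairs for which $y$ is the only site where $f>g$. By Theorem~\ref{Th_screening} with $S=S_1$, almost all of that open set lies in $O_0$. Hence $\nu(O_0)>0$. The sets $O_y$ are disjoint translates of one another, so, for every $\eps>0$,
\[
\sum_y\nu\big(O_0\cap\{f(y)>\eps\}\big)=\sum_y\nu\big(O_{-y}\cap\{f(0)>\eps\}\big)\le1/\eps .
\]
For almost every pair in $O_0$, the function $f$ therefore vanishes at infinity. This proves \eqref{Eq_H}.

\medskip\noindent\textbf{Step 2.} \textit{Doubling.}
Put $r=R+\ell$ and let $|z|>2r$. Every point of $S_R$ is at distance at least $R$ from both $0$ and $z$. By \eqref{Eq_H}, translation invariance and Lemma~\ref{Lem_support}(ii), some $g\in\cM$ has $g>1$ on $S_R$ and $g(0),g(z)<1/2$. For $f\in\Sigma$, Theorem~\ref{Th_screening} applied to $f$ and $\|f\|_{S_R}\,g$ gives
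\[
\|f\|_{S_R}\ge2\min\{f(0),f(z)\}.
\]
By translation invariance, if $f\in\Sigma$ exceeds a level $u$ at two points more than $2r$ apart, then it exceeds $2u$ within distance $r$ of each of them.

Now suppose that $f\in\Sigma$ exceeds $1$ somewhere in $B_1$ and somewhere in $z+B_1$. Each doubling brings the two points closer by at most $2r$. We can therefore double $j$ times whenever $2rj<|z|-2$, which gives $\|f\|_{B_{1+rj}}>2^j$. The middle term of \eqref{Eq_fields} is thus at most
\[
2^{-j}\theta(B_{1+rj})\le2^{-j}(1+rj)^d\,\theta(B_1).
\]
Taking the largest admissible $j$ proves the bound for large $|z|$. For the other $z$, that term is at most $\theta(B_1)$.
\end{proof}

The bound \eqref{Eq_fields} yields exponential mixing in total variation. Let $\bigcup_i(z_i+B_1)$ and $\bigcup_j(z'_j+B_1)$ be disjoint, with centres in $\ZZ^d$. By \citet[Theorem~2.2]{DEM12}, the absolute regularity coefficient between the restrictions of $X$ to these two sets is at most $4C\,\EE[1/\min_{B_1}X]\sum_{i,j}e^{-c|z_i-z'_j|}$. Condition (A) is also necessary on the lattice, since a period $y$ gives $\theta(\{0,ny\})=1$ for all $n$.

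\section{Conclusion}
\label{Sec_conclusion}

For stationary sample-continuous simple max-stable Markov chains on a compact domain, ergodicity and geometric ergodicity coincide, and the only obstruction to both is an almost periodic component. The reason is that the Markov property forbids a hidden storm to reappear. The same mechanism gives exponential decay of dependence for stationary Markov fields of finite range, under the absence of a period on $\ZZ^d$ and under mixing on $\RR^d$. Two questions remain open. We do not know whether $\beta(n)^{1/n}$ always converges to a limit that is determined by $\cM$. Nor do we know whether, on $\RR^d$, mixing can be replaced by the absence of a period.

\end{document}
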